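# The master problems of inexact column-and-constraint generation can be harder than the robust problem itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact column-and-constraint generation (i-C&CG) method copes with difficult master problems by solving them only to a relative tolerance. We ask whether this makes the master problems tractable whenever the robust problem is tractable, and show that it does not. The shortest path problem with budgeted uncertainty is solvable in polynomial time, yet for any fixed tolerance below 100% we give instances on which every run must solve an NP-hard problem. For the operating room scheduling problem on which the method was first tested, we give approximation schemes and find the exact tolerance below which the reachable master problems are NP-hard. For the published costs and room counts, this threshold ranges from 72% to about 93%.

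## 1. Introduction

Two-stage robust optimization (RO) selects a decision that performs best in the worst scenario of an uncertainty set, allowing for corrective action once the scenario is known. A standard solution method is the column-and-constraint generation (C&CG) method of Zeng and Zhao [19]. It alternates between a master problem, which accounts only for the scenarios found so far, and a subproblem, which finds a worst scenario for the current decision.

With integer decisions, the master problems can dominate the running time. Tönissen et al. [15] and Goerigk et al. [6] therefore solve them only to a relative tolerance. Tsang, Shehadeh and Curtis [16] introduced the i-C&CG method, which combines such a tolerance with a possibly invalid lower bound on the master objective and a backtracking step. They proved finite convergence and reported large gains on a distributionally robust operating room scheduling problem (DRORSP) from [18].

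These works do not examine where the difficulty of the master problems comes from. It might be inherited from the robust problem, or it might be created by the decomposition. Min-max problems over an arbitrary list of scenarios are known to be hard to approximate [10], while many budgeted problems are easy [2], and scenario generation has been compared experimentally with compact formulations [5]. However, the scenario list of a master problem is not arbitrary: each entry is a worst-case response to a nearly optimal solution of an earlier master problem. We know of no hardness result for such lists when the robust problem is easy. The closest in spirit is the result of Disser and Skutella [4] that the trajectory of the simplex method can encode NP-hard problems.

In this paper, we show that the decomposition can create the difficulty, and we measure how much inexactness is needed to remove it. For budgeted shortest paths, no tolerance below 100% suffices, however the solver chooses among the solutions it may return. For the DRORSP with $k$ rooms, let $\rho>1$ be the cost of a full day of overtime divided by the cost of opening a room. We show that the DRORSP can be solved in polynomial time to any fixed positive tolerance. In contrast, unless P = NP, the master problems that the method can reach are solvable in polynomial time if and only if the tolerance is at least

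$$\varepsilon^\star(\rho,k)=\frac{(\rho-1)(k-1)}{1+\rho(k-1)}.$$

This tolerance is attained by putting every surgery in one room.

Section 2 states the problem and our assumptions, and Section 3 recalls the i-C&CG method. Section 4 treats budgeted uncertainty, and Section 5 treats the DRORSP.

## 2. Two-stage RO Problem and Assumptions

We use the notation of [16]. The two-stage RO problem is

$$\upsilon^\star=\min_{x\in\mathcal X}\Big\{c^\top x+\max_{\xi\in\Xi}Q(x,\xi)\Big\},\tag{1}$$

where $\Xi$ is a polytope and $Q(x,\xi)$ is the value of a linear recourse problem. All data are rational, and $0<\upsilon^\star<\infty$.

A polynomial-time approximation scheme (PTAS) finds a solution of cost at most $(1+\gamma)\upsilon^\star$ in polynomial time for each fixed $\gamma>0$. It is an FPTAS if its running time is also polynomial in $1/\gamma$.

Both of our reductions start from the following theorem.

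**Theorem 1** (Guruswami and Lee [7]). *Fix integers $h,k\ge2$ and a constant $\theta>0$. Given an $hk$-uniform hypergraph $(V,E)$, it is NP-hard to distinguish the following cases.*

- *Yes: $V$ has a $k$-coloring in which every edge contains at least $h-1$ vertices of each color.*
- *No: every set of at least $\theta|V|$ vertices contains an edge.*

In the Yes case, no color appears more than $h+k-1$ times in an edge.

## 3. The Inexact Column-and-constraint Generation (i-C&CG) Method

The method maintains a finite scenario set $\mathcal S\subseteq\Xi$, an upper bound $\overline U$ on $\upsilon^\star$, and a number $\overline L\ge0$ that we call the *floor*. The master problem at iteration $j$ is

$$\upsilon_j^\star=\min_{x\in\mathcal X,\ \delta}\big\{c^\top x+\delta:\ \delta\ge Q(x,\xi)\ \ \forall\xi\in\mathcal S,\quad c^\top x+\delta\ge\overline L\big\}.\tag{2}$$

We fix rational parameters $\varepsilon\in(0,1/2]$, $\tilde\varepsilon\in(0,\varepsilon/(1+\varepsilon))$ and $\varepsilon_{MP}\in[0,1)$. Starting from $\mathcal S=\emptyset$, $\overline L=L^0=0$, $\overline U=\infty$, $\ell=0$ and $j=1$, the method repeats three steps.

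1. Find a feasible solution $(x^j,\delta^j)$ of (2), with value $U^j$, and a bound $L^j\in[\overline L,\upsilon_j^\star]$ such that $U^j-L^j\le\varepsilon_{MP}U^j$. If $L^j>\overline L$, set $\ell\leftarrow j$. Set $\overline L\leftarrow U^j$.
2. Find a maximizer $\xi^\star$ of $Q(x^j,\cdot)$ over $\Xi$. Set $\overline U\leftarrow\min\{\overline U,\ c^\top x^j+Q(x^j,\xi^\star)\}$.
3. Stop if $(\overline U-L^\ell)/\overline U<\varepsilon$. Otherwise, if $(\overline U-U^j)/\overline U<\tilde\varepsilon$, set $j\leftarrow\ell$ and $\overline L\leftarrow L^\ell$ and reduce the tolerance (*exploitation*). If neither test holds, add $\xi^\star$ to $\mathcal S$ and increase $j$ (*exploration*).

A *run* is any execution consistent with these steps. A master problem is *reachable* if it occurs in some run. With $\lambda=1/(1-\varepsilon_{MP})$, step 1 guarantees

$$U^j\le\lambda\upsilon_j^\star.\tag{3}$$

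A class of master problems is *easy* at tolerance $\varepsilon_{MP}$ if step 1 can be performed on it in polynomial time. It is *hard* if merely finding a feasible solution satisfying (3) is NP-hard. In both cases the solver is given the entire robust instance.

**Remark 1.** Our statements about runs remain valid, with the same proofs, if the floor is updated to $L^j$ or kept at zero, or if individual iterations use smaller tolerances. In particular, they cover exact C&CG. They do not cover the time-limit variant of [16], which gives up (3).

## 4. Master Problems under Budgeted Uncertainty

In this section, we show that any min-max shortest path problem on an acyclic digraph can be forced on the method as a master problem. Section 4.1 gives the construction, and Section 4.2 analyzes the runs.

### 4.1. A budgeted shortest path problem

Let $\mathcal X$ be the set of incidence vectors of $s$–$t$ paths in an acyclic digraph. Each arc $a$ has a nonnegative nominal cost and a deviation $\Delta_a\ge0$. The budgeted shortest path problem is (1) with

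$$\Xi=\Big\{\xi:\ 0\le\xi\le\mathbf 1,\ \sum_a\xi_a\le\Gamma\Big\},\qquad Q(x,\xi)=\min_{y\ge0}\{\Delta^\top y:\ y\ge x+\xi-\mathbf 1\}=\sum_a\Delta_a\xi_ax_a .$$

It is solvable in polynomial time [2], and step 2 amounts to sorting. We identify sets of arcs with their incidence vectors.

Let $D$ be an acyclic digraph with $N$ arcs, in which every node and arc lies on an $s$–$t$ path. Let $c^1,\dots,c^J$ be positive integer cost vectors on its arcs, and put

$$\mathrm{OPT}=\min_P\max_i c^i(P),\qquad M=\sum_{i,a}c^i_a,\qquad\Gamma=2N+1,$$

where $P$ ranges over the $s$–$t$ paths of $D$. Number the arcs $a_1,\dots,a_N$ so that their tails follow a topological order. We build a budgeted instance in two steps.

First, replace each arc $a$ by a chain in which $J+1$ *links* alternate with $J$ *cost arcs* $(a,1),\dots,(a,J)$. Each link consists of two parallel paths of $\Gamma$ arcs, called *lanes*. Number the lanes $z=1,\dots,Z$, where $Z=2N(J+1)$.

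Second, for each $i$, add $N+1$ new arcs, called *connectors*, that join $s,(a_1,i),\dots,(a_N,i),t$ into a path $P_i$. We call $P_1,\dots,P_J$ the *decoys*. They are pairwise arc-disjoint, and each has exactly $\Gamma$ arcs. The digraph remains acyclic: a topological order is obtained by listing the new nodes of $a_1,\dots,a_N$, arc by arc, directly after their tails.

Finally, set $w_{J+1}=1/Z$ and $w_i=w_{i+1}/(2\lambda(N+1))$ for $i=J,\dots,1$, and assign the following data. The resulting instance has polynomial encoding length.

| Arc | Nominal cost | Deviation |
|---|---|---|
| cost arc $(a,i)$ | $0$ | $c^i_a$ |
| connector of $P_i$ | $w_i$ | $M$ |
| arc of lane $z$ | $w_{J+1}/\Gamma$ | $M+z$ |

### 4.2. Theoretical Properties

We first identify the scenarios that step 2 can return (Proposition 2). We then follow an arbitrary run (Theorem 3) and deduce hardness (Corollary 4).

**Proposition 2.** *Every $s$–$t$ path either contains a lane or is a decoy. In the first case, its unique worst scenario is its highest-numbered lane. In the second case, its unique worst scenario is the decoy itself.*

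*Proof.* A path that enters a lane traverses all of it. A path that avoids all lanes leaves $s$ on a connector of some $P_i$. At each interior node of $P_i$, the only outgoing arc outside the lanes is the next arc of $P_i$. Such a path therefore equals $P_i$.

In the first case, the $\Gamma$ arcs of the highest-numbered lane have strictly larger deviations than all other arcs of the path. In the second case, the path has exactly $\Gamma$ arcs, all with positive deviation. ∎

**Theorem 3.** *On the instance of Section 4.1, every run reaches, at iteration $J+1$ or $J+2$, a master problem with*

$$\mathrm{OPT}\le\upsilon_j^\star\le\mathrm{OPT}+1.$$

*Moreover, no run generates more than $J+Z$ distinct scenarios.*

*Proof.* The last claim follows from Proposition 2.

Every path contains an arc of deviation at least $M\ge1$, so $\overline U\ge1$ throughout. Hence, as long as all values $U^j$ are at most $1/8$, both ratios in step 3 are at least $7/8$ and the method explores.

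In the first iteration $\mathcal S=\emptyset$, so $\upsilon^\star_1=U^1=0$. The solver may return any path. By Proposition 2, either one lane or one decoy enters $\mathcal S$, and the floor stays at zero.

Now suppose that an iteration $j$ starts with the following three properties:

- $\mathcal S$ is nonempty and consists of decoys and at most one lane;
- some decoy is missing from $\mathcal S$;
- $\overline L\le w_i$, where $i$ is the smallest index of a missing decoy.

The path $P_i$ is arc-disjoint from every member of $\mathcal S$. Thus $(P_i,0)$ is feasible for (2), with value $(N+1)w_i$. By (3),

$$U^j\le\lambda(N+1)w_i=w_{i+1}/2\le1/8.$$

Since $\mathcal S\ne\emptyset$, every feasible solution has $\delta\ge0$. The returned path therefore contains no lane and is not a decoy $P_{i'}$ with $i'>i$, because such paths have nominal cost at least $w_{i+1}$. It is not a decoy $P_{i'}$ with $i'<i$ either, because $P_{i'}\in\mathcal S$ would force $\delta\ge M$. So the solver returns $P_i$, the scenario $P_i$ enters $\mathcal S$, and the new floor is at most $w_{i+1}$. The three properties persist until no decoy is missing.

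Consequently, at iteration $J+1$ or $J+2$, the set $\mathcal S$ consists of all decoys and at most one lane, and $\overline L\le1$. In this master problem, a path that uses a connector has value at least $M\ge\mathrm{OPT}$. Any other path $x$ follows a path $P$ of $D$ and has $Q(x,P_i)=c^i(P)$ for all $i$. Hence $\upsilon_j^\star\ge\mathrm{OPT}$.

Conversely, follow an optimal path of $D$ and choose in each link a lane that is not in $\mathcal S$. This path has nominal cost at most $1$ and is feasible with $\delta=\mathrm{OPT}$. ∎

**Corollary 4.** *Fix any $\varepsilon_{MP}<1$. Unless P = NP, no implementation of the i-C&CG method for the budgeted shortest path problem spends polynomial time on each of its master problems.*

*Proof.* Apply Theorem 1 with $h=k>3\lambda$ and $\theta=1/k$, and let $V=\{1,\dots,n\}$. Let $D$ have nodes $0,\dots,n$ and, for each $v\in V$, parallel arcs $(v,1),\dots,(v,k)$ from $v-1$ to $v$. Its paths from $0$ to $n$ correspond to $k$-colorings of $V$.

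For each edge $e$ and color $r$, take the cost vector equal to $n+1$ on the arcs $(v,r)$ with $v\in e$, and to $1$ elsewhere. Under this vector, a coloring costs $n(1+n_{er})$, where $n_{er}$ is the number of vertices of color $r$ in $e$.

In the Yes case, $\mathrm{OPT}\le2kn$. In the No case, the largest color class always contains an edge, so $\mathrm{OPT}>k^2n$. Run the implementation until $\mathcal S$ contains all decoys. By Theorem 3 and (3), the next value $U^j$ is at most $\lambda(2kn+1)<k^2n$ in the Yes case and exceeds $k^2n$ in the No case. Thus at most $J+2$ iterations distinguish the two cases. ∎

On these instances, the robust problem and the subproblem are easy, and only polynomially many scenarios are generated. The difficulty lies entirely in step 1.

## 5. Master Problems in Operating Room Scheduling

We now turn to the main test problem of [16]. After recalling it in Section 5.1, we approximate the full problem in Section 5.2 and find the tolerance threshold of its master problems in Section 5.3. Section 5.4 examines two possible remedies.

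### 5.1. The DRORSP and its master problem

A schedule $y$ opens $m(y)\le k$ rooms and partitions a set $I$ of surgeries into sets $I_r$, one for each open room. Opening a room costs $c^{\mathrm f}$, and each unit of time beyond the working day $T$ costs $c^{\mathrm v}$. We scale so that $T=c^{\mathrm f}=1$, which makes the overtime rate $\rho=c^{\mathrm v}T/c^{\mathrm f}$. We assume $\rho>1$, since otherwise one room is optimal.

The durations $d$ lie in the box $\Xi=\prod_i[\underline d_i,\overline d_i]$. The set $\mathcal P$ consists of all distributions on $\Xi$ with $\mathbb E d_i=\mu_i$ and $\mathbb E|d_i-\mu_i|\le\nu_i$ for every $i$. We assume $0\le\underline d_i<\mu_i<\overline d_i$ and

$$0\le\nu_i\le 2(\mu_i-\underline d_i)(\overline d_i-\mu_i)/(\overline d_i-\underline d_i).$$

A larger $\nu_i$ can be reduced to this bound without changing $\mathcal P$. The DRORSP is

$$\upsilon^\star=\min_y\Big\{m(y)+\rho\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}Q(y,d)\Big\},\qquad Q(y,d)=\sum_r\Big(\sum_{i\in I_r}d_i-1\Big)^+ .$$

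In [16, Appendix E], the supremum is dualized and its multipliers become first-stage variables. The master problem is then

$$\begin{aligned}\min_{y,\ \eta,\ \varphi\ge0,\ \delta}\quad&m(y)+\rho(\mu^\top\eta+\nu^\top\varphi+\delta)\\ \text{s.t.}\quad&\delta\ge Q(y,d)-\eta^\top d-\varphi^\top|d-\mu|\quad\forall d\in\mathcal S,\\ &m(y)+\rho(\mu^\top\eta+\nu^\top\varphi+\delta)\ge\overline L.\end{aligned}\tag{4}$$

Step 2 maximizes the right-hand side of the scenario constraint over $d\in\Xi$.

Let $\mathcal P(\mathcal S)$ be the set of distributions in $\mathcal P$ supported on $\mathcal S$. Averaging the scenario constraints shows that every feasible solution of (4) has value at least

$$m(y)+\rho\,\mathbb E_{\mathbb P}Q(y,d)\qquad\text{for each }\mathbb P\in\mathcal P(\mathcal S).\tag{5}$$

If $\mathcal P(\mathcal S)$ is empty, then by linear programming duality the problem without the floor is unbounded for each fixed $y$. In that case every schedule attains the value $\overline L$.

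### 5.2. Approximating the Full Problem

Let $\tilde d_i$ equal $\underline d_i$ with probability $\nu_i/(2(\mu_i-\underline d_i))$, equal $\overline d_i$ with probability $\nu_i/(2(\overline d_i-\mu_i))$, and equal $\mu_i$ otherwise. This is the three-point law of Ben-Tal and Hochman [1]. It has mean $\mu_i$ and mean absolute deviation $\nu_i$.

Let $\mathbb P^\star\in\mathcal P$ be the joint law obtained by applying the quantile functions of all the $\tilde d_i$ to one uniform random variable. It has at most $2|I|+1$ atoms, and these form a chain in the coordinatewise order.

A *slot plan* is a schedule $y$ together with slot lengths $t_i\ge0$ that sum to at most $1$ in each room. Its cost is

$$m(y)+\rho\sum_{i\in I}f_i(t_i),\qquad\text{where }f_i(t)=\mathbb E(\tilde d_i-t)^+ .$$

Proposition 5 reduces the DRORSP to finding a cheap slot plan. It is a form of the classical bound of Meilijson and Nádas [13]; Long et al. [12] treat such worst-case distributions for general supermodular recourse. Appendix A gives a short proof.

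**Proposition 5.** *Every slot plan can be extended in polynomial time to a vector $(y,\eta,\varphi,\delta)$ that satisfies the scenario constraints of (4) for all $d\in\Xi$ and whose objective value is the cost of the plan. Moreover, $\mathbb P^\star$ is a worst-case distribution for every schedule, and the minimum cost of a slot plan is $\upsilon^\star$.*

Finding a cheap slot plan is a version of bin packing with controllable item sizes, for which Correa and Epstein [3] gave an asymptotic scheme using slightly enlarged bins. Theorem 6 gives the guarantees we need (see Appendix B for a proof).

**Theorem 6.** *Fix $\rho$. For fixed $k$, the DRORSP has an FPTAS. When $k$ is part of the input, it has a PTAS, and a solution of cost $\upsilon^\star+O(\rho\log(k+1))$ can be found in expected polynomial time. All three algorithms output slot plans whose costs meet these bounds.*

### 5.3. The Tolerance Threshold

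We first show that the method can be steered to a prescribed family of scenarios (Proposition 7). We then determine the threshold (Theorem 8).

Let $h\ge2$ and $1/\gamma\ge5$ be integers. Put $g=4/\gamma$, let $p>g$ be prime, and put $q=(1-\gamma)/p$. Let $\mathcal A$ be a family of at most $p^2$ subsets of a finite set $V$. The set of surgeries is the disjoint union $I=V\cup G$, where $G=\{1,\dots,g\}\times\mathbb F_p$. All surgeries have the same data:

$$\underline d_i=0,\qquad\overline d_i=1/h,\qquad\mu_i=q/h,\qquad\nu_i=2q(1-q)/h.$$

For $W\subseteq I$, let $d(W)$ be the scenario in which the surgeries in $W$ are *long*, with duration $1/h$, and all others have duration zero. A distribution on such scenarios belongs to $\mathcal P$ whenever each surgery is long with probability $q$.

Give the sets $A\in\mathcal A$ distinct pairs $(a_A,b_A)\in\mathbb F_p^2$. For $z\in\mathbb F_p$, define the *tag*

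$$B(A,z)=\{(u,\ a_Au^2+b_Au+z):\ u=1,\dots,g\}\subseteq G.$$

Each tag has $g$ elements. Tags with different indices $(A,z)$ share at most two elements, because they are graphs of distinct polynomials of degree at most two. For fixed $A$, the $p$ tags partition $G$. Define

$$\mathcal S^\star=\{d(A\cup B(A,z)):\ A\in\mathcal A,\ z\in\mathbb F_p\}\cup\{d(\emptyset)\}.$$

**Proposition 7.** *There is a run that solves its first $|\mathcal S^\star|$ master problems exactly and then reaches the master problem with scenario set $\mathcal S^\star$ and floor zero. In these iterations, each subproblem has a unique maximizer.*

*Proof.* We generate the scenarios in any order that places $d(\emptyset)$ last. Suppose that the floor is zero and $d(W)$ is next. Put $\sigma_i=-1$ for $i\in W$ and $\sigma_i=1$ otherwise, and define

$$\psi(d)=\sum_{i\in G\setminus W}(hd_i-q)+\frac1{|I|}\sum_{i\in I}\sigma_i(hd_i-q).$$

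Every earlier scenario has at least $g-2$ long surgeries in $G\setminus W$. At such a scenario, the first term is at least $g-2-qgp=\gamma g-2=2$, and the second term is at least $-1$. Hence $\psi\ge1$ on the current set $\mathcal S$.

Let $y$ use one room, and let $\varphi=0$. Define $\eta$ by $\eta^\top(d-\mu)=(|I|+1)\psi(d)$, and set $\delta=-\mu^\top\eta-1/\rho$. This solution has objective value zero. It is feasible because, for $d\in\mathcal S$,

$$Q(y,d)-\eta^\top(d-\mu)\le|I|-(|I|+1)\le-1/\rho.$$

It is therefore optimal, with $L^j=U^j=0$.

Next, $|\eta_i|\ge(|I|+1)h/|I|>1$ for all $i$, and $\eta_i<0$ exactly when $i\in W$. Since $Q(y,\cdot)$ is $1$-Lipschitz in each coordinate, $d(W)$ is the unique maximizer of $Q(y,d)-\eta^\top d$ over $\Xi$.

Finally, $\overline U\ge\upsilon^\star\ge1$, so both ratios in step 3 equal $1$. The method adds $d(W)$, and the floor stays at zero. ∎

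**Theorem 8.** *Fix $k\ge2$ and a rational $\rho>1$.*

*(a) If $\varepsilon_{MP}\ge\varepsilon^\star(\rho,k)$, then all master problems (4) are easy.*

*(b) If $\varepsilon_{MP}<\varepsilon^\star(\rho,k)$, then the master problems reachable within $|I|^3$ iterations are hard, even when all surgeries are identical.*

*Proof.* Put $\Lambda=(1+\rho(k-1))/k$, so that $\varepsilon^\star(\rho,k)=1-1/\Lambda$.

(a) Fix the one-room schedule $y^1$ and solve the linear program that remains of (4). Let $U$ be its value. If $\mathcal P(\mathcal S)$ is empty, then $U=\overline L=\upsilon_j^\star$.

Otherwise, take an optimal solution $(y,\eta,\varphi,\delta)$ of (4), with $m$ open rooms. By (5), $m\le\upsilon_j^\star$. For every $d$,

$$Q(y^1,d)=\Big(\sum_id_i-1\Big)^+\le m-1+\Big(\sum_id_i-m\Big)^+\le m-1+Q(y,d).$$

Hence $(y^1,\eta,\varphi,\delta+m-1)$ is feasible, and

$$U\le\upsilon_j^\star+(\rho-1)(m-1)\le\Big(1+(\rho-1)\frac{m-1}{m}\Big)\upsilon_j^\star\le\Lambda\upsilon_j^\star.$$

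In both cases, $L^j=\max\{\overline L,U/\Lambda\}$ is a valid bound that completes step 1.

(b) Here $\lambda<\Lambda$, so we can fix an integer $1/\gamma\ge5$ with

$$\lambda(k+\rho\gamma)<1+\rho(k-1)(1-4\gamma).\tag{6}$$

Set $g=4/\gamma$, $h=k(k+g)/\gamma$, $K=hk$ and $\theta=\gamma/(kK)$. Let $(V_0,E_0)$ be an input of Theorem 1 with these constants. By Bertrand's postulate, there is a polynomially bounded prime

$$p>\max\{g,\ K(|E_0|+1),\ |V_0|/\gamma\}.$$

Let $(V,E)$ be the disjoint union of $\lfloor(1-\gamma)Kp/|V_0|\rfloor$ copies of $(V_0,E_0)$. Taking copies preserves both the Yes case and the No case, and $n=|V|$ satisfies

$$(1-2\gamma)Kp\le n\le(1-\gamma)Kp.\tag{7}$$

Let $\mathcal A$ consist of the edges in $E$, all singletons of $V$, and the empty set. Then $|\mathcal A|\le Kp(|E_0|+1)+1\le p^2$. By Proposition 7, the master problem with scenario set $\mathcal S^\star$ and floor zero is reachable within $p^3+2\le|I|^3$ iterations. We bound its value in the two cases.

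*Yes case.* Assign $V$ to the $k$ rooms by color, and put $G$ in the first room. In every scenario of $\mathcal S^\star$, each room has at most $h+k-1+g$ long surgeries. The total overtime is therefore at most $k(k+g)/h=\gamma$. Taking $\eta=\varphi=0$ and $\delta=\gamma$ gives

$$\upsilon_j^\star\le k+\rho\gamma.\tag{8}$$

*No case.* Consider any schedule. Repeatedly remove from $V$ the vertices of an edge whose vertices are all still present and lie in one room. When no such edge is left, each room retains fewer than $\theta n$ vertices. So at most $k\theta n=\gamma n/K$ vertices remain.

By (7), the number of removed edges is at least $(1-\gamma)n/K\ge(1-3\gamma)p$. The removed edges and the singletons of the remaining vertices partition $V$ into at most $(1+\gamma)n/K\le p$ members of $\mathcal A$. Append copies of the empty set to obtain a list of exactly $p$ members.

Define a distribution $\mathbb P$ as follows. With probability $\gamma$, take $d(\emptyset)$. Otherwise, choose $A$ uniformly from the list, independently choose $z$ uniformly from $\mathbb F_p$, and take $d(A\cup B(A,z))$. The list partitions $V$ and the tags of each $A$ partition $G$. Thus every surgery is long with probability $(1-\gamma)/p=q$, and $\mathbb P\in\mathcal P(\mathcal S^\star)$.

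With probability at least $(1-\gamma)(1-3\gamma)\ge1-4\gamma$, a removed edge is chosen. One room then has load at least $K/h=k$. Since the schedule was arbitrary, (5) gives

$$\upsilon_j^\star\ge1+\rho(k-1)(1-4\gamma).\tag{9}$$

By (6), (8) and (9), the value of any feasible solution satisfying (3) distinguishes the two cases. ∎

The full problem in part (b) is elementary. By Proposition 5, the worst-case overtime of a room is a convex function of its number of surgeries. It suffices to try each number of rooms and divide the surgeries as evenly as possible.

**Remark 2.** The experiments in [16] use $\rho\in\{4,16\}$, $k\in\{7,10\}$ and an initial master tolerance of 2%. The corresponding thresholds $\varepsilon^\star(\rho,k)$ are as follows.

| | $k=7$ | $k=10$ |
|---|---|---|
| $\rho=4$ | 72.0% | 73.0% |
| $\rho=16$ | 92.8% | 93.1% |

The symmetry-breaking constraints used there only fix the labeling of the rooms and do not affect Theorem 8. The theorem is a worst-case statement as $|I|$ grows, so it does not conflict with the reported performance on 20 to 25 surgeries.

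**Remark 3.** Theorem 3 concerns every run, whereas Theorem 8(b) concerns some run. Its proof uses the many optimal multipliers that (4) has while its value equals the floor. It rules out a polynomial-time solver for all reachable master problems, but does not assert that a particular solver will meet the hard ones.

### 5.4. Variants of i-C&CG

One purpose of the floor in [16] is to spare the solver from proving weak lower bounds. Corollary 9 determines exactly how much a high floor helps in the worst case.

**Corollary 9.** *Fix rationals $\rho>1$ and $\beta\in(0,1)$, and let $k$ be part of the input. The class of all master problems (4) with $\overline L\ge\beta\upsilon^\star$ is easy if $\varepsilon_{MP}>1-\max\{\beta,1/\rho\}$ and hard if $\varepsilon_{MP}<1-\max\{\beta,1/\rho\}$.*

*Proof.* Since $\Lambda\le\rho$, the algorithm of Theorem 8(a) attains tolerance $1-1/\rho$ for every $k$. Alternatively, apply the PTAS of Theorem 6, extend its plan by Proposition 5, and raise $\delta$ if needed to meet the floor. The resulting value is at most $(1+\gamma)\overline L/\beta$. So $L^j=\overline L$ certifies tolerance $1-\beta/(1+\gamma)$, for any fixed $\gamma>0$.

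For hardness, use the instances in the proof of Theorem 8(b). Their total mean duration is $|I|q/h\le k+g/h\le k+1$, so the one-room schedule gives $\upsilon^\star\le1+\rho(k+1)$. Set $\overline L=\beta(1+\rho(k+1))$. The master value is at most $\max\{\overline L,k+\rho\gamma\}$ in the Yes case, and (9) still holds in the No case. The ratio of these two bounds tends to $\max\{\beta,1/\rho\}$ as $k\to\infty$ and $\gamma\to0$. Suitable constants $k$ and $\gamma$ therefore make it less than $1-\varepsilon_{MP}$. ∎

Thus no polynomial-time solver has a better guarantee than the better of two schedules that ignore $\mathcal S$: the one-room schedule and a nearly optimal schedule for the full problem. The difficulty can instead be avoided by choosing the initial scenarios well.

**Corollary 10.** *Fix $\rho$ and any $\varepsilon_{MP}>0$. If $\mathcal S$ is initialized with the at most $2|I|+1$ atoms of $\mathbb P^\star$, then step 1 can be performed in polynomial time so that the method stops after one iteration.*

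*Proof.* By (5) and Proposition 5, $\upsilon_1^\star=\upsilon^\star$. Apply the PTAS with $\gamma<\min\{\varepsilon,\varepsilon_{MP}\}$, extend its plan by Proposition 5, and report $L^1=U^1/(1+\gamma)>0$. The solution satisfies the scenario constraints on all of $\Xi$, so step 2 gives $\overline U\le U^1$. Hence $(\overline U-L^1)/\overline U\le\gamma<\varepsilon$. ∎

## Appendix A. Proof of Proposition 5

Consider a slot plan. For each $i$, choose $\delta_i,\eta_i,\varphi_i$ so that

$$u_i(d_i)=\delta_i+\eta_id_i+\varphi_i|d_i-\mu_i|$$

agrees with $(d_i-t_i)^+$ at $\underline d_i$, $\mu_i$ and $\overline d_i$. Then $u_i$ is the piecewise linear interpolant of a convex function. Hence $\varphi_i\ge0$, and $u_i(d_i)\ge(d_i-t_i)^+$ on $[\underline d_i,\overline d_i]$. Since the slots in each room sum to at most $1$,

$$Q(y,d)\le\sum_i(d_i-t_i)^+\le\sum_iu_i(d_i)\qquad\forall d\in\Xi.$$

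With $\delta=\sum_i\delta_i$, these are the scenario constraints. Moreover,

$$\mu^\top\eta+\nu^\top\varphi+\delta=\sum_i\mathbb E\,u_i(\tilde d_i)=\sum_if_i(t_i).$$

This proves the first claim. Taking expectations also shows that $\mathbb E_{\mathbb P}Q(y,d)\le\sum_if_i(t_i)$ for every $\mathbb P\in\mathcal P$.

It remains to find, for each schedule, slots that give equality under $\mathbb P^\star$. Consider the polygonal path from the origin through the atoms of $\mathbb P^\star$ in increasing order. For a room $r$, choose a point of this path whose coordinates in $I_r$ sum to $1$. If there is none, choose the last atom. Use these coordinates as the slots of room $r$.

Every atom $d$ is coordinatewise above or below the chosen point, so

$$\Big(\sum_{i\in I_r}d_i-1\Big)^+=\sum_{i\in I_r}(d_i-t_i)^+.$$

Summing over the rooms and taking expectations gives $\mathbb E_{\mathbb P^\star}Q(y,d)=\sum_if_i(t_i)$. Both remaining claims follow. ∎

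## Appendix B. Proof of Theorem 6

Let $\gamma\in(0,1]$ and $N=\lceil\rho|I|/\gamma\rceil$. Each $f_i$ is $1$-Lipschitz. Rounding the slots of an optimal plan down to multiples of $1/N$ therefore raises its cost by at most $\gamma\le\gamma\upsilon^\star$. We try every number of rooms $m\le k$ and keep the best plan found, so we may assume that $m$ is the number used by this optimal plan. In particular, $m\le\upsilon^\star$.

*Few rooms.* Process the surgeries one at a time, choosing a room and a slot for each. For every vector of total slot lengths in the $m$ rooms, record the least value of $\sum_if_i(t_i)$. This dynamic program finds the best plan on the grid in $O(|I|\,m(N+1)^{m+1})$ operations. For fixed $k$, it is an FPTAS.

*Many rooms.* For $b\in\mathbb R^N_+$, let $\mathrm{LP}(b)$ be the value of the Gilmore–Gomory relaxation [11]. This is the least total weight of unit-bin patterns that cover each item size $s/N$ at least $b_s$ times. For integral $b$, we use two known results, with running times measured in terms of the explicit list of items.

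- A packing into $\mathrm{LP}(b)+O(\log(\mathrm{LP}(b)+2))$ bins can be found in expected polynomial time [8].
- A packing into $\mathrm{LP}(b)+O(\log^2(\mathrm{LP}(b)+2))$ bins can be found in deterministic polynomial time [9].

Solve

$$\min_{z\ge0}\Big\{\sum_{i\in I}\sum_{s=0}^Nf_i(s/N)z_{is}:\ \ \sum_{s=0}^Nz_{is}=1\ \ \forall i,\quad b_s=\sum_{i\in I}z_{is}\ \ \forall s\ge1,\quad\mathrm{LP}(b)\le m\Big\}.\tag{10}$$

The arc-flow model [17] makes this a linear program of polynomial size. Indeed, consider the digraph on $\{0,\dots,N\}$ with all forward arcs $(u,u+s)$. We have $\mathrm{LP}(b)\le m$ exactly when some flow of value $m$ from $0$ to $N$ sends at least $b_s$ units along arcs of length $s$, for every $s\ge1$. The rounded optimal plan is feasible for (10).

We round an optimal $z$ by the grouping technique of Shmoys and Tardos [14]. Sort the pairs $(i,s)$ by nonincreasing $s$. Cut their total mass $|I|$ into $|I|$ consecutive groups of mass one, splitting pairs where necessary. This gives a fractional perfect matching between surgeries and groups, in which an edge arising from $(i,s)$ costs $f_i(s/N)$. A minimum-cost integral perfect matching costs no more, and it assigns one slot to each surgery.

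The slot chosen from each group after the first is no longer than any slot in the preceding group. Moving demand to smaller sizes does not increase $\mathrm{LP}$. Hence the chosen slots other than the first have $\mathrm{LP}$ value at most $m$, and all of them together have value at most $m+1$. By [8], they can be packed into $m+O(\log(m+1))$ bins, with slots of length zero placed in the first bin.

Keep the first $m$ bins as rooms. Move the surgeries of every other bin to the first room and give them slots of length zero. Since the $f_i$ are $1$-Lipschitz, each discarded bin adds at most $\rho$ to the cost. The resulting plan costs at most $\upsilon^\star+\gamma+O(\rho\log(m+1))$. Taking $\gamma=1$ proves the additive bound.

Finally, using [9] in place of [8] gives a deterministic algorithm with error $\gamma+O(\rho\log^2(m+1))$. Since $m\le\upsilon^\star$, this error is at most $2\gamma\upsilon^\star$ once $m$ exceeds a constant depending only on $\rho$ and $\gamma$. For smaller $m$, the dynamic program runs in polynomial time. Together these give a PTAS. ∎
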